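# Optimally sparse representations of cartoon-like cylinders with an unknown axis

Claude

*Autonomous unpublished manuscript*

**Abstract** A cartoon-like image that travels with constant velocity $v$ sweeps out a cylinder in space-time. We ask how sparsely one fixed frame of $L^2(\mathbb R^3)$ can represent such data when $v$ is only known to lie in a bounded set $V\subset\mathbb R^2$. Let $r(V)$ be the best exponent, over all frames, in the bound $O(N^{-r})$ for the energy of the frame coefficients outside the $N$ largest. If $V$ has finitely many connected components, we prove that $r(V)$ is $2$, $5/3$ or $1$, and we characterize each case. If $V$ is Ahlfors regular of dimension $0<s\le1$ and not collinear, we prove that

$$r(V)\le\min\Big\{2,\frac{3-s}{1+s}\Big\},$$

with equality for subsets of a circle and almost surely for a class of random Cantor sets. Thus every exponent in $[1,2]$ is optimal for some $V$, and in these examples the planar exponent survives exactly up to dimension $1/3$. We also show that the rate announced for cylindrical shearlets does not hold.

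## 1 Introduction

Curvelets and shearlets approximate images that are $C^2$ away from $C^2$ edges with squared $N$-term error $N^{-2}$, up to logarithms [4, 11]. For general $C^2$ surface singularities in $\mathbb R^3$, the corresponding rate is $N^{-1}$ [12]. In both cases a fixed frame performs as well as an adaptive method.

Movies are more special than general 3d data, since the same edges persist from one instant to the next. Easley, Guo, Labate and Pahari [7] proposed that a fixed frame could exploit this and recover the planar rate. They modeled a movie as a vertical cylinder, introduced cylindrical shearlets, and reported experiments suggesting that the gain persists under mild motion. Bubba, Heikkilä, Labate and Ratti [2] extended the model to translating images.

The underlying question is how much must be known about the motion for a fixed frame to benefit from it. We study cylinders with axis $(v,1)$, where the velocity $v$ lies in a prescribed bounded set $V$. The frame may depend on $V$ but not on $v$. Our theorems give, for example, the following optimal exponents.

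| Velocity set $V$ | $r(V)$ |
|---|---|
| a finite set, or a segment | $2$ |
| a segment and one point off its line | $5/3$ |
| two non-collinear segments, or any non-collinear arc | $1$ |
| an Ahlfors $s$-regular subset of a circle, $0<s\le1/3$ | $2$ |
| an Ahlfors $s$-regular subset of a circle, $1/3\le s\le1$ | $(3-s)/(1+s)$ |

The usual benchmarks, based on entropy or embedded hypercubes [5], do not detect these differences. Specifying $v$ costs only logarithmically many bits, so they give the exponent $2$ for every $V$. Gaps between entropy rates and the rates of Riesz dictionaries have been found for other function classes by Elbrächter and Petersen [9]. Our obstruction applies to all frames, with no restriction on redundancy, localization or search depth.

The obstruction is geometric. The spectrum of a cylinder concentrates near the plane orthogonal to its axis. Two such planes meet in a line, and a ridge function with spectrum near that line can be assembled from cylinders with either axis. When there are many such lines, an $\ell^1$ uncertainty principle in the spirit of Elad and Bruckstein [8] prevents simultaneous sparsity. For fractal $V$ we count the lines using the continuum Beck theorem of Orponen, Shmerkin and Wang [14].

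The matching frames come from a partition of frequency space adapted to all the planes at once. Passing from a partition to a frame is standard; see [1] and, for general tilings, [10]. Our construction is related to ridgelets [3] and, for collinear $V$, to the use of shearlets on epipolar-plane images [16].

Two limitations should be stated. First, we measure sparsity by the decay of the coefficients $\langle f,\psi_\mu\rangle$, as in Theorem 2 of [7], and determine exponents only up to factors $N^\varepsilon$. For redundant frames, the negative results do not address other choices of synthesis coefficients. Second, for an arbitrary bounded $V$ we obtain upper and lower bounds that need not coincide.

We construct the frames in Sec. 2 and prove the main results in Sec. 3. In Sec. 4 we show that the approximation theorems of [7] are incorrect; we do not use them. Appendix A treats the benchmark for a single axis.

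## 2 Frames adapted to a set of axes

Throughout, $V\subset\mathbb R^2$ is nonempty and bounded. Points are $(x,t)\in\mathbb R^2\times\mathbb R$, frequencies are $\zeta=(\xi,\tau)$, and $\langle\xi\rangle=1+|\xi|$. Constants in $\lesssim$ may depend on the function class, the frame and the exponents, but not on scales or individual functions.

The Fourier transform of $h(x-tv)g(t)$ is

$$\hat h(\xi)\,\hat g(\ell_v(\zeta)),\qquad \ell_v(\zeta)=\tau+v\cdot\xi .$$

We use frequency cells on which all the quantities

$$d_v(\zeta)=m_v(\zeta)+|\ell_v(\zeta)|,\qquad v\in V,$$

are nearly constant. Here $m_v\ge1$ is a tolerance, chosen in one of two ways.

**(A)** For any $V$, take $m_v=1$.

**(B)** Suppose $V=V_0\cup F$, where $V_0$ is a compact segment and $F$ is a nonempty finite set disjoint from its line. Take $m_u=1$ for $u\in F$, put $d_F=\min_{u\in F}d_u$, and take

$$m_v=m:=1+\langle\xi\rangle^{2/5}d_F^{-3/5}\qquad(v\in V_0).$$

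For $e=(\eta,\omega)\in\mathbb R^2\times\mathbb R$, define

$$|\eta|_\xi=\frac{|\eta|}{\langle\xi\rangle}+\frac{|\eta\wedge\xi|}{\langle\xi\rangle^{3/2}},\qquad \|e\|_\zeta=|\eta|_\xi+\sup_{v\in V}\frac{|\ell_v(e)|}{d_v(\zeta)},\qquad E(\zeta)=\{e:\|e\|_\zeta\le1\}.$$

These norms vary slowly. Indeed, let $\|\zeta'-\zeta\|_\zeta\le c$ with $c$ small. Then $\langle\xi'\rangle/\langle\xi\rangle=1+O(c)$ and $|\ell_v(\zeta'-\zeta)|\le c\,d_v(\zeta)$. Hence all $m_v$ and $d_v$ change by factors $1+O(c)$; in case (B), check this first for $d_F$. Splitting vectors into components parallel and orthogonal to $\xi$ gives

$$|\eta\wedge(\xi'-\xi)|\lesssim\langle\xi\rangle^{3/2}|\eta|_\xi\,|\xi'-\xi|_\xi .$$

Therefore $\|e\|_{\zeta'}=(1+O(c))\|e\|_\zeta$.

Fix a small $c\le1/4$. The partition of unity for slowly varying metrics [13, Theorem 1.4.10], normalized by its square sum, provides points $\zeta_i$ and functions $\Gamma_i\in C_c^\infty$ such that:

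- the cells $\zeta_i+cE(\zeta_i)$ have bounded overlap and contain $\operatorname{supp}\Gamma_i$;
- $\sum_i\Gamma_i^2=1$;
- $|\partial_{e_1}\cdots\partial_{e_n}\Gamma_i|\le C_n$ whenever $e_1,\dots,e_n\in E(\zeta_i)$.

By John's theorem, choose matrices $T_i$ with $E(\zeta_i)\subset T_i[-\frac12,\frac12]^3$ and $|\det T_i|\lesssim|E(\zeta_i)|$.

**Definition 1** The *adapted system* of type (A) or (B) consists of the functions $\psi_\mu$, $\mu=(i,k)$, $k\in\mathbb Z^3$, given by

$$\hat\psi_{i,k}(\zeta)=|\det T_i|^{-1/2}\,\Gamma_i(\zeta)\,e^{-2\pi\mathrm i\,k\cdot T_i^{-1}\zeta}.$$

Fourier series on each parallelepiped and the identity $\sum\Gamma_i^2=1$ give the following.

**Theorem 1** *Each adapted system is a Parseval frame of $L^2(\mathbb R^3)$ consisting of band-limited Schwartz functions.*

We will need a lower bound for the size of the cells.

**Lemma 1** *We have $|E(\zeta)|\gtrsim1$. If $|\xi|\ge1$, then for every $u\in\mathbb R^2$,*

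$$|E(\zeta)|\gtrsim|\xi|\cdot\inf_{v\in V}d_v(\zeta)\cdot\min\Big\{|\xi|^{1/2},\ \inf_{v\in V}\frac{d_v(\zeta)}{|v-u|}\Big\}.$$

*Proof.* The first claim follows from $\|e\|_\zeta\lesssim|e|$. Let $\eta$ be a unit vector orthogonal to $\xi$. The vectors $\zeta$, $(0,1)$ and $(\eta,-u\cdot\eta)$ have determinant $\pm|\xi|$. Their norms are at most $2$, $1/\inf d_v$ and $2|\xi|^{-1/2}+\sup_v|v-u|/d_v$, respectively. □

## 3 Main results

As in [5, 7], $STAR^2(Z)$ denotes the sets $B\subset[0,1]^2$ that are translates of star-shaped sets whose radius function satisfies $|\rho''|\le Z$ and $\rho\le\rho_0<1$. Fix $Z>0$. Let $\mathcal C^2(Z,V)$ consist of the functions

$$f(x,t)=h_0(x-tv)\,g_0(t)+(h_1\chi_B)(x-tv)\,g_1(t),$$

where $v\in V$, $B\in STAR^2(Z)$, and $h_i\in C_0^2([0,1]^2)$, $g_i\in C_0^2([-1,1])$ have $C^2$ norm at most one. The choice $V=\{0\}$ gives the class of [7].

For a frame $\Psi=\{\psi_\mu\}$ of $L^2(\mathbb R^3)$, let $|c(f)|_{(n)}$ be the $n$-th largest of the numbers $|\langle f,\psi_\mu\rangle|$, and put

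$$e_N(V,\Psi)=\sup_{f\in\mathcal C^2(Z,V)}\ \sum_{n>N}|c(f)|_{(n)}^2,$$

$$r(V)=\sup\{r:\ e_N(V,\Psi)=O(N^{-r})\text{ for some frame }\Psi\}.$$

For a Parseval frame, $e_N$ bounds the squared error of reconstruction from the $N$ largest coefficients. For a Riesz basis, it is comparable to the worst-case squared error of best $N$-term approximation in the dual basis.

### 3.1 Main theorems

We attach two exponents in $[0,1]$ to $V$. The first counts, locally, the lines through two points of $V$.

**Definition 2** For distinct $u,u'\in V$, let $n_\delta(u,u')$ be the largest number of points in $V\cap B(u,\delta)$ whose components orthogonal to $u-u'$ are $\delta^2$-separated. The *crossing exponent* $s_-(V)$ is the supremum of the $s\ge0$ with the following property: for some $c_0>0$ and arbitrarily small $\delta$, there are $u,u'\in V$ with

$$|u-u'|\ge c_0,\qquad n_\delta(u,u')\,n_\delta(u',u)\ge\delta^{-2s}.$$

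For a single point we set $s_-=0$.

**Definition 3** The *projection exponent* $s_+(V)$ is the least $s\ge0$ with the following property. For all $\varepsilon>0$ and $0<\rho\le R\le1$, each of the sets

$$\{e\cdot v:v\in V\}\quad(|e|=1),\qquad \Big\{\frac{v'-v}{|v'-v|}:v'\in V,\ |v'-v|\ge\rho\Big\}\quad(v\in V)$$

meets every interval, or arc, of length $R$ in a set that can be covered by $C_\varepsilon\rho^{-\varepsilon}(R/\rho)^s$ intervals, or arcs, of length $\rho$.

Write

$$\Phi(s)=\min\Big\{2,\frac{3-s}{1+s}\Big\}.$$

**Theorem 2** *For every nonempty bounded $V\subset\mathbb R^2$,*

$$1\le\Phi(s_+(V))\le r(V)\le\Phi(s_-(V))\le2 .$$

The next result covers all bounded connected sets and all bounded semialgebraic sets.

**Theorem 3** *Let $V$ be nonempty and bounded, with finitely many connected components.*

1. *If $V$ is finite or collinear, then $r(V)=2$.*
2. *If $V$ is infinite and not collinear, but all except finitely many of its points lie on one line, then $r(V)=5/3$.*
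3. *In all other cases, $r(V)=1$.*

A compact set is *Ahlfors $s$-regular* if it carries a measure giving mass $\asymp R^s$ to every disc of radius $R\le1$ centered on the set.

**Theorem 4** *Let $V$ be Ahlfors $s$-regular, $0<s\le2$, and not collinear. Then*

$$r(V)\le\Phi(\min\{s,1\}).$$

*Equality holds in each of the following cases:*

1. *$s\ge1$;*
2. *$V$ lies on a circle;*
3. *almost surely, for the random Cantor set obtained from $[0,1]^2$ by repeatedly dividing each retained square into $b^2$ equal squares and retaining $a$ of them, uniformly and independently. Here $2\le a<b$ and $s=\log a/\log b$.*

In Theorem 3 and in the equality cases of Theorem 4, a single adapted Parseval frame satisfies $e_N\le C_\varepsilon N^{-r(V)+\varepsilon}$ for every $\varepsilon>0$.

### 3.2 Arguments and constructions

Call a frame *$p$-sparse* if

$$\sup_{f\in\mathcal C^2(Z,V)}\sum_\mu|\langle f,\psi_\mu\rangle|^p<\infty .$$

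For $p<2$, this implies $e_N\lesssim N^{1-2/p}$. Conversely, $e_N\lesssim N^{-r}$ implies $p$-sparsity for every $p>2/(r+1)$. The exponent $r=\Phi(s)$ corresponds to $p=\max\{2/3,(1+s)/2\}$.

**Proposition 1** *Suppose that some frame is $p$-sparse, $0<p\le1$, and fix $c_0>0$. For all sufficiently small $\delta$ and all $u,u'\in V$ with $|u-u'|\ge c_0$,*

$$\big(n_\delta(u,u')\,n_\delta(u',u)\big)^{1/2}\le C\,\delta^{1-2p}\log(1/\delta).$$

For the positive results we use the planar Parseval frame of curvelets $\{\gamma_\iota\}$ of [4]. Let $I_j$ index scale $j\ge0$, and write

$$D=2^j,\qquad\lambda=D^2 .$$

For $\iota\in I_j$ we have $\hat\gamma_\iota(\xi)=\lambda^{-3/4}U_\iota(\xi)e^{-2\pi\mathrm i x_\iota\cdot\xi}$. The window $U_\iota$ is supported in a double wedge $Q_\iota$ of aperture $O(1/D)$ on which $|\xi|\asymp\lambda$, or in a fixed disc at the coarsest scale. It satisfies

$$|\partial_{\eta_1}\cdots\partial_{\eta_n}U_\iota(\xi)|\le C_n\prod_l|\eta_l|_\xi .$$

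For $h=h_0$ or $h=h_1\chi_B$ as above, the main theorem of [4] bounds the $n$-th largest curvelet coefficient by $Cn^{-3/2}(\log(n+1))^{3/2}$. At scale $j$, we also have $|\langle h,\gamma_\iota\rangle|\le\|\gamma_\iota\|_1\lesssim D^{-3/2}$. Consequently,

$$\sum_{\iota\in I_j}|\langle h,\gamma_\iota\rangle|^p\lesssim D^{1-3p/2+\varepsilon}\qquad(p>2/3,\ \varepsilon>0).\tag{1}$$

**Proposition 2** *Consider an adapted frame in one of the following situations:*

1. *type (A), with $2/3<p\le1$ and $2p\ge1+s_+(V)$;*
2. *type (A), with $V$ a compact segment and $2/3<p\le1$;*
3. *type (B), with $p=3/4$.*

*Let $G_\iota(x,t)=\gamma_\iota(x-tv)g(t)$, where $\iota\in I_j$, $v\in V$, and $g\in C_0^2([-1,1])$ has $C^2$ norm at most one. Then, for every $\varepsilon>0$,*

$$\sum_\mu|\langle G_\iota,\psi_\mu\rangle|^p\lesssim D^{3p/2-1+\varepsilon}.$$

We first deduce the theorems from these propositions.

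**Corollary 1** *In each situation of Proposition 2, the frame is $q$-sparse for every $q>p$.*

*Proof.* It suffices to treat $f=h(x-tv)g(t)$. Write $f=\sum_jf_j$ with $f_j=\sum_{\iota\in I_j}\langle h,\gamma_\iota\rangle G_\iota$. Since $p\le1$, (1) and Proposition 2 give $\sum_\mu|\langle f_j,\psi_\mu\rangle|^p\lesssim2^{2j\varepsilon}$. By (1) with exponent $2$, each coefficient is at most $\|f_j\|_2\lesssim2^{-j/2}$. For $\varepsilon$ small, the $\ell^q$ norms of the coefficient sequences therefore decay geometrically in $j$. □

*Proof of Theorem 2.* Corollary 1 gives $r(V)\ge\Phi(s_+)$. If a frame is $p$-sparse with $p\le1$, then Proposition 1 gives $2p\ge1+s_-$, and Appendix A gives $p\ge2/3$. Hence $r(V)\le\Phi(s_-)$. □

*Proof of Theorem 3.* Enlarging $V$ cannot increase $r(V)$. A finite set has $s_+=0$, and a bounded collinear set lies in a compact segment. Thus Corollary 1 and Theorem 2 prove the first assertion.

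Let $V'$ be the union of the components having more than one point. The set $V\setminus V'$ is finite.

In the second case, $V'$ contains a segment. Take $u$ in its interior and $u'\in V$ off its line. Then $n_\delta(u,u')\gtrsim1/\delta$, so $s_-\ge1/2$ and $r(V)\le5/3$. Also, $V$ lies in a set of the form (B). Corollary 1 with $p=3/4$ gives $r(V)\ge5/3$.

In the third case, $V'$ is not collinear and has no isolated points. We claim that it contains four points with no three collinear. Start from a triangle in $V'$. A point off its three side lines proves the claim. So do two non-vertex points on different side lines, together with the two vertices not common to those lines. If neither possibility occurs, one vertex is isolated, a contradiction.

Fix these four points. From each such point $u$, connectedness gives a chain in $V$, with steps at most $\delta^2$, that leaves $B(u,\delta)$. Stop just before the first exit, and let $e(u)$ be the direction of the displacement, which has length at least $\delta/2$. If the lines with directions $e(u)$ and $u-u'$ make an angle at least $c>0$, then $n_\delta(u,u')\gtrsim1/\delta$.

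For small fixed $c$, each $u$ violates this angle condition for at most one of the other three points. At least two of the six pairs therefore satisfy it at both ends. Hence $s_-=1$ and $r(V)=1$. □

*Proof of Theorem 4.* We use the continuum Beck theorem [14]: if a Borel set $X\subset\mathbb R^2$ satisfies $\dim_H(X\setminus\ell)=\dim_HX$ for every line $\ell$, then the set of lines through two points of $X$ has Hausdorff dimension at least $\min\{2\dim_HX,2\}$.

First let $s\le1$. Every nonempty relatively open subset of $V$ has dimension $s$, so this theorem applies. Given $\varepsilon>0$, there is $c_0>0$ such that the lines joining points of $V$ at distance at least $2c_0$ form a set of dimension greater than $2s-\varepsilon$. For small $\delta$, covering this set requires at least $\delta^{-4s+2\varepsilon}$ balls of radius $\delta^2$.

Cover $V$ by $O(\delta^{-s})$ discs of radius $\delta$ centered on $V$. Consider two centers with $|u-u'|\ge c_0$. Lines joining their discs have slope $O(\delta)$ relative to $u-u'$. Such a line is therefore determined to accuracy $O(\delta^2)$ by the components of its two points orthogonal to $u-u'$, known to accuracy $\delta^2$. Thus this pair of discs accounts for $O(n_\delta(u,u')n_\delta(u',u))$ balls. For some pair,

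$$n_\delta(u,u')\,n_\delta(u',u)\gtrsim\delta^{-2s+2\varepsilon}.$$

Hence $s_-\ge s$ and $r(V)\le\Phi(s)$.

Now let $s>1$. For a large integer $K$, each disc of radius $R\le1$ centered on $V$ contains $K$ discs of radius $R/K$ centered on $V$ whose doubles are disjoint. Iteration produces a $1$-regular subset in any such disc. Taking three of these subsets near three non-collinear points gives $r(V)\le1$. Since $r(V)\ge1$ always, equality holds for $s\ge1$.

For the other two equality cases, it suffices to prove $s_+\le s$. By regularity, the part of $V$ in a disc of radius $R$ can be covered by $O((R/\rho)^s)$ discs of radius $\rho$.

Suppose that $V$ lies on a circle. The direction of a chord from $v$ varies at half the angular speed of its other endpoint, which gives the radial estimate in Definition 3. For a linear projection, split the circle into arcs at distance $\asymp2^{-i}$ from its two critical points. On these arcs, the projection scales distances by a factor $\asymp2^{-i}$. If $4^{-i}\ge\rho$, they contribute

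$$O\big((\min\{R,4^{-i}\}/\rho)^s\big)$$

intervals to the required cover. Only $O(1)$ indices with $4^{-i}>R$ contribute, and all arcs with $4^{-i}<\rho$ together need $O(1)$ intervals. The total is $O((R/\rho)^s)$.

The random set is $s$-regular. We need a strip estimate of the kind known for fractal percolation [15]. Fix a strip of width $10b^{-n}$, and let $Z_k$ count the retained squares of level $k\le n$ that meet it. If $k+K\le n$, each has at most $a^K$ descendants counted by $Z_{k+K}$, with mean at most $Cb^K(a/b^2)^K$. Fix $K$ so that this mean is at most $1/2$.

Convexity and independence show that $\exp(a^{-K}Z_{lK})$ is a supermartingale in $l$. For $n$ divisible by $K$ and $C'$ large, it follows that $\mathbb P(Z_n>C'n)\lesssim b^{-3n}$. A family of $O(b^{2n})$ such strips suffices to contain the intersection of any strip of width $b^{-n}$ with the unit square. By Borel–Cantelli, almost surely every strip of width $R\le1$ meets $V$ in a set covered by $O(\log(2/R))$ discs of radius $R$.

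In particular, $V$ is not collinear, and the linear estimate in Definition 3 follows from regularity. For the radial estimate, consider points at distance $\asymp l$ from $v$ whose directions lie in an arc of length $R$. They lie in a strip of width $O(lR)$, so they are covered by $O(\log(2/\rho)(R/\rho)^s)$ discs of radius $l\rho$. Each disc subtends an angle $O(\rho)$. Summing over dyadic $l\gtrsim\rho$ proves $s_+\le s$. □

### 3.3 Analysis of the edge fragments

Fix a $p$-sparse frame, $p\le1$, with frame bounds $A_1,A_2$. Take $u,u'$ as in Proposition 1; constants may now depend on $c_0$. Let $W\subset V\cap B(u,\delta)$ and $W'\subset V\cap B(u',\delta)$ realize $n=n_\delta(u,u')$ and $n'=n_\delta(u',u)$.

Use orthonormal coordinates centered at $(\frac12,\frac12)$, with first axis parallel to $u-u'$. The line through $v\in W$ and $v'\in W'$ has slope $\sigma$ and intercept $\nu$:

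$$v_2=\sigma v_1+\nu,\qquad v_2'=\sigma v_1'+\nu,\qquad|\sigma|\le4\delta/c_0 .\tag{2}$$

Set

$$\alpha=(1+4/c_0)\delta,\qquad\theta=(\alpha-\sigma)/\delta\in[1,1+8/c_0].$$

There is $\kappa\in(0,1/2)$ with the following property for all small $\delta$. If $|b'|\le2\kappa$, and $H\ge0$ is supported in $[-2\kappa,2\kappa]$ with $\|H\|_{C^2}\le\kappa$, then

$$\kappa\,\chi_{\{0<x_2-\alpha x_1-b'<H(x_1)\}}\tag{3}$$

is a difference of two admissible functions $h_1\chi_B$. To see this, take a smooth convex body with a flat side. Shrink it until it satisfies the conditions of $STAR^2(Z)$ strictly, in every orientation about the midpoint of that side. These conditions persist under small $C^2$ perturbations, and we may take $h_1=\kappa$ near the body.

Fix a nonzero, nonnegative, unimodal smooth function $\beta$, supported in $[0,1]$, with $\|\beta\|_{C^2}\le\kappa$. Put

$$a(Y,S)=\chi_{\{0<S<\beta(Y)\}}-\chi_{\{0<S-1<\beta(Y)\}},$$

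so that $\int a(Y,S)\,dS=0$. Let $M$ be a large integer, and let $g\in C_c^\infty(-\epsilon_0,\epsilon_0)$ be real with $\|g\|_2=1$. Both $M$ and $\epsilon_0<1$ will be fixed independently of $\delta$.

For $k,b\in M^{-1}\mathbb Z$ with $|k|\le\kappa/\delta$ and $|b|\le\kappa/\delta^2$, define the *edge fragment*

$$a_{v,k,b}(x,t)=\delta^{-3/2}\,a\Big(\frac{y_1}{\delta}-k,\ \frac{y_2-\alpha y_1}{\delta^2}-b\Big)\,g(t),\qquad y=x-tv .$$

Fragments with the same $v$ and $b$ lie along one moving edge. We group them by setting

$$X_{v,b}(\psi)=\Big(\sum_k|\langle a_{v,k,b},\psi\rangle|^2\Big)^{1/2}.$$

**Lemma 2** *Uniformly in $v$ and $b$, we have $\sum_\mu X_{v,b}(\psi_\mu)^p\lesssim\delta^{-3p/2}$.*

*Proof.* Split $\delta^{3/2}\sum_k\pm a_{v,k,b}$ according to $k$ modulo $1$, the sign, and the two terms of $a$. By (3), it is a linear combination of at most $8M$ members of $\mathcal C^2(Z,V)$, with coefficients bounded independently of $\delta$. Its frame coefficients are therefore bounded in $\ell^p$. Average over the signs and apply Khintchine's inequality. □

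We next associate ridge functions with each pair $(v,v')$. Put

$$P_\theta(S)=\int a(Y,S-\theta Y)\,dY .$$

These functions are uniformly bounded and have uniformly bounded supports. Their means vanish and their first moments equal $-\int\beta$. Hence

$$|\hat P_\theta(\omega)|\lesssim|\omega|,\qquad\|P_\theta\|_2\ge c_1>0 .$$

Fix a real $w\in C_c^\infty(-\kappa,\kappa)$ with $\|w\|_2=1$. For integers $|l|\le\kappa/(2\delta^2)$, let

$$\phi_{v,v',l}(x,t)=\delta^{-1}w(x_1)\,g(t)\,P_\theta\Big(\frac{x_2-\sigma x_1-\nu t}{\delta^2}-l\Big).$$

Each has norm at least $c_1$.

**Lemma 3** *Each of the three systems $\{a_{v,k,b}:v\in W\}$, $\{a_{v',k,b}:v'\in W'\}$ and $\{\phi_{v,v',l}\}$ has Bessel bound $O(\log(1/\delta))$.*

*Proof.* We bound the absolute row sums of the Gram matrices. For $v,\bar v\in W$,

$$\langle a_{v,k,b},a_{\bar v,\bar k,\bar b}\rangle=\iiint a(Y,S)\,a(Y+k-\bar k+\eta t,\ S+b-\bar b+Jt)\,g(t)^2\,dY\,dS\,dt,$$

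where $|\eta|\le2$ and $J=(v_2-\bar v_2-\alpha(v_1-\bar v_1))/\delta^2$. This is bounded, and it vanishes unless $|k-\bar k|\lesssim1$ and $|b-\bar b|\lesssim1+|J|$.

If $|J|\ge1$, replace the variable $t$ by $\bar S=S+b-\bar b+Jt$. This gives a factor $1/|J|$, and on the support we have $t=t_0+O(1/|J|)$ with $t_0=(\bar b-b)/J$. With $t_0$ in place of $t$, the integral in $\bar S$ vanishes. Since $g^2$ is Lipschitz and $a(\cdot,\bar S)$ has uniformly bounded variation, the inner product is $O(J^{-2})$.

For fixed $v$, each unit interval contains $O(1)$ values of $J$, counted with multiplicity, and $|J|\lesssim1/\delta$. The row sum is thus $\lesssim\sum_{\bar v}(1+|J|)^{-1}\lesssim\log(1/\delta)$. The same argument applies to $W'$.

For two ridge functions, put $\Delta=(\sigma-\bar\sigma,\nu-\bar\nu)/\delta^2$, so that $|\Delta|\lesssim1/\delta$. Their inner product is bounded and vanishes unless $|l-\bar l|\lesssim1+|\Delta|$. Plancherel's theorem in $x_2$ bounds its modulus by

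$$\int|\hat P_\theta(\omega)\hat P_{\bar\theta}(\omega)|\,\big|\widehat{w^2\otimes g^2}(\omega\Delta)\big|\,d\omega\lesssim\int\frac{\omega^2\,d\omega}{(1+|\omega||\Delta|)^4}\lesssim|\Delta|^{-3}.$$

By (2), the condition $|\Delta|\le J$, $J\ge1$, forces $|v_2-\bar v_2|+|v_2'-\bar v_2'|\lesssim J\delta^2$. It therefore holds for $O(J^2)$ pairs $(\bar v,\bar v')$. Each dyadic range of $|\Delta|$ contributes $O(1)$ to the row sum. □

The key point is that each ridge function can be assembled from fragments with either velocity. Put $b(k,l)=M^{-1}\lfloor M(l-\theta k)\rfloor$, which is an admissible index for small $\delta$. Define

$$\tilde\phi_{v,v',l}=\frac{\delta^{1/2}}M\sum_kw(\delta k)\,a_{v,k,b(k,l)},\qquad \tilde\phi'_{v,v',l}=\frac{\delta^{1/2}}M\sum_kw(\delta k)\,a_{v',k,b(k,l)} .$$

**Lemma 4** *With $C$ independent of $M$, $\epsilon_0$, $g$ and $\delta$,*

$$\|\phi-\tilde\phi\|_2+\|\phi-\tilde\phi'\|_2\le C(M^{-1}+\epsilon_0+\delta).\tag{4}$$

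*Moreover, for every $\psi\in L^2(\mathbb R^3)$,*

$$\Big(\sum_l|\langle\tilde\phi_{v,v',l},\psi\rangle|^2\Big)^{1/2}\lesssim\delta^{1/2}\sum_bX_{v,b}(\psi).\tag{5}$$

*The analogous bound holds for $\tilde\phi'$ with $X_{v',b}$.*

*Proof.* Let $S=(x_2-\sigma x_1-\nu t)/\delta^2-l$ and $Y_k=y_1/\delta-k$. By (2),

$$\tilde\phi=\delta^{-1}g(t)\,\frac1M\sum_kw(\delta k)\,a(Y_k,S-\theta Y_k+e_k),\qquad0\le e_k<1/M .$$

In every nonzero term, $w(\delta k)=w(x_1)+O(\epsilon_0+\delta)$.

Both $S-\theta Y$ and $S-\theta Y-\beta(Y)$ have derivative at most $-1/2$ in $Y$. Hence $\{Y:0<S-\theta Y<\beta(Y)\}$ is an interval, and adding $e_k$ affects membership only within $2/M$ of its endpoints. The same holds with $S-1$ in place of $S$. The Riemann sum above is therefore

$$w(x_1)P_\theta(S)+O(M^{-1}+\epsilon_0+\delta).$$

All terms are supported where $|x_1|+|S|\le C$. Integration gives (4), the proof for $v'$ being identical.

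For fixed $b$, the relation $b(k,l)=b$ pairs each $k$ with at most one $l$. Since $\theta\ge1$, it also pairs each $l$ with at most one $k$. The terms with this $b$ thus contribute a sequence in $l$ of norm $O(\delta^{1/2}X_{v,b}(\psi))$. The triangle inequality gives (5). □

### 3.4 Proof of Proposition 1

Fix $M$ and $\epsilon_0$ so that, for small $\delta$, the right side of (4) is at most $\frac12c_1(A_1/A_2)^{1/2}$. Define

$$\Xi(\psi)=\sum_{v,v',l}\min\big\{|\langle\phi_{v,v',l},\psi\rangle|,\ |\langle\tilde\phi_{v,v',l},\psi\rangle|,\ |\langle\tilde\phi'_{v,v',l},\psi\rangle|\big\}^2 .$$

Each minimum is at least

$$|\langle\phi,\psi\rangle|-|\langle\phi-\tilde\phi,\psi\rangle|-|\langle\phi-\tilde\phi',\psi\rangle| .$$

By the frame inequalities, its $\ell^2$ norm over $\psi=\psi_\mu$ is at least $\frac12c_1A_1^{1/2}$. Summing over the triples gives

$$\sum_\mu\Xi(\psi_\mu)\gtrsim nn'\delta^{-2}.\tag{6}$$

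Now fix a frame element $\psi$, so that $\|\psi\|_2^2\le A_2$. Put

$$N_q(\psi)=\sum_{v\in W}\sum_bX_{v,b}(\psi)^q,$$

and define $N_q'$ using $W'$. Lemma 3 gives

$$\Xi(\psi)+N_2(\psi)+N_2'(\psi)\lesssim\log(1/\delta).$$

Bound each squared minimum by the product of its last two entries. Cauchy–Schwarz in $l$ and (5) then give the uncertainty inequality

$$\Xi(\psi)\lesssim\delta\,N_1(\psi)\,N_1'(\psi).$$

Hölder's inequality gives $N_1^{2-p}\le N_pN_2^{1-p}$. Writing $\Xi=\Xi^{p/2}\Xi^{1-p/2}$, we obtain

$$\Xi(\psi)\lesssim\delta^{1-p/2}\log(1/\delta)\,\big(N_p(\psi)N_p'(\psi)\big)^{1/2}.\tag{7}$$

There are $O(\delta^{-2})$ values of $b$. By Lemma 2,

$$\sum_\mu N_p(\psi_\mu)\lesssim n\,\delta^{-2-3p/2},\qquad\sum_\mu N_p'(\psi_\mu)\lesssim n'\delta^{-2-3p/2}.$$

Sum (7) over the frame, apply Cauchy–Schwarz, and compare with (6):

$$nn'\delta^{-2}\lesssim(nn')^{1/2}\,\delta^{-1-2p}\log(1/\delta).$$

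This proves the proposition. □

### 3.5 Proof of Proposition 2

We first reduce the estimate to an integral of cell volumes. Put $\mathcal A(\zeta)=|E(\zeta)|/\lambda$. Let $Q^*$ be a fixed enlargement of $Q_\iota$ containing the $\xi$-projection of every cell that meets $Q_\iota\times\mathbb R$. It has the same form as $Q_\iota$, and area $O(\lambda D)$.

**Lemma 5** *For $2/3<p\le1$,*

$$\sum_\mu|\langle G_\iota,\psi_\mu\rangle|^p\lesssim D^{-p/2}\mathcal J,\qquad \mathcal J=\frac1\lambda\int_{Q^*\times\mathbb R}m_v^{2p}\,d_v^{1-3p}\,\mathcal A^{p/2-1}\,d\zeta .$$

*Proof.* Fix a cell, write $E=E(\zeta_i)$, and evaluate $m_v,d_v$ at $\zeta_i$. The number $\Delta=\max_E|\ell_v|$ satisfies $1\le\Delta\le d_v$. Work in the volume-preserving coordinates $(\xi,\ell_v)$. By convexity and symmetry, every section of $E$ on which $\ell_v$ is constant has area $O(|E|/\Delta)$. Also,

$$E'=E\cap\{|\ell_v|\le1\}\quad\text{satisfies}\quad|E'|\ge|E|/\Delta .$$

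Choose a matrix $T'$ with columns in $E'$ and $|\det T'|\gtrsim|E'|$.

Put $g^*=\sum_{n\le4}|\hat g^{(n)}|$. Since each $t^ng$ is bounded in $H^2$,

$$\int(1+|\tau|)^4g^*(\tau)^2\,d\tau\lesssim1 .$$

The function $H=\lambda^{-3/4}\Gamma_iU_\iota\,\hat g(\ell_v)$ and its derivatives of order at most four along the columns of $T'$ are bounded by $C\lambda^{-3/4}g^*(\ell_v)$.

If $|\ell_v(\zeta_i)|\ge m_v$, then $|\ell_v|\ge d_v/4$ throughout the cell. Otherwise $m_v/d_v\ge1/2$. In both cases, the squared $L^2$ norms of these derivatives are at most a constant times

$$\mathcal E=\lambda^{-3/2}\,\frac{|E|}{\Delta}\Big(\frac{m_v}{d_v}\Big)^4 .$$

The numbers $c_k=\langle G_\iota,\psi_{i,k}\rangle$ are the coefficients of $H$ in an orthonormal basis of exponentials with a shifted lattice of frequencies. Integration by parts and Parseval's identity give

$$\sum_k(1+|Nk-y|)^8|c_k|^2\lesssim\mathcal E,\qquad N=(T_i^{-1}T')^{\mathsf T},$$

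for some $y\in\mathbb R^3$. The matrix $N$ is bounded and $|\det N|\gtrsim1/\Delta$. Since $8p/(2-p)>3$, comparison with an integral gives

$$\sum_k(1+|Nk-y|)^{-8p/(2-p)}\lesssim\Delta .$$

Hölder's inequality and $\Delta\le d_v$ now yield

$$\sum_k|c_k|^p\lesssim\Delta^{1-p/2}\mathcal E^{p/2}\le\lambda^{-3p/4}m_v^{2p}d_v^{1-3p}|E|^{p/2}.$$

Sum over the cells, using slow variation and bounded overlap. □

It remains to prove

$$\mathcal J\lesssim D^{2p-1+\varepsilon}.\tag{8}$$

For bounded $j$, this follows from $|E|\gtrsim1$ and $1-3p<-1$. We may therefore assume that $|\xi|\asymp\lambda$ and $|\xi|\ge1$ on $Q^*$.

**Case 1: general $V$.** Write $s=s_+(V)$, and put

$$d(\zeta)=\inf_{v'\in V}d_{v'}(\zeta)=1+\operatorname{dist}(\tau,-\xi\cdot V),\qquad L(\xi)=\min\{D,\ 1+\inf_e|e\cdot\xi|\}.$$

Here $e$ runs over the unit vectors $(v'-v)/|v'-v|$ with $v'\in V$ and $|v'-v|\ge1/D$. For such $v'$,

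$$d_{v'}\ge\frac{d}{2d_v}(d_v+d_{v'})\gtrsim\frac{d}{d_v}\,|v'-v|\,L .$$

For the other $v'$, we have $d_{v'}/|v'-v|\ge D$. Lemma 1 with $u=v$ gives $\mathcal A\gtrsim d^2L/d_v$. Hence

$$\mathcal J\lesssim\frac1\lambda\int_{Q^*}L^{p/2-1}\int_{\mathbb R}d_v^{\,2-7p/2}\,d^{\,p-2}\,d\tau\,d\xi .$$

Fix $\xi$ and $R\ge1$. By the linear estimate in Definition 3, the points of $-\xi\cdot V$ within $2R$ of $-\xi\cdot v$ are covered by $O(D^\varepsilon R^s)$ unit intervals. Therefore

$$\int_{d_v\le R}d^{\,p-2}\,d\tau\lesssim D^\varepsilon R^s\log(2R).$$

Our assumptions give $7p/2=3p/2+2p>2+s$. Summing over dyadic $R$, we find that the inner integral is $O(D^\varepsilon)$.

For $1\le T<D$, apply the radial estimate with resolution $T/\lambda$ to arcs of length $O(1/D)$. It gives

$$|\{\xi\in Q^*:L(\xi)\le T\}|\lesssim D^\varepsilon(D/T)^s\,\lambda T .$$

The bound is trivial for $T=D$. Summing over dyadic $T$ and renaming $\varepsilon$, we obtain

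$$\mathcal J\lesssim D^{\max\{s,p/2\}+\varepsilon}.$$

Both $s$ and $p/2$ are at most $2p-1$, which proves (8).

**Case 2: a segment.** We set up the estimates for this case and the next together. Write $V=V_0\cup F$, with the conventions $m=1$ and $d_F=\infty$ when $F$ is empty. Now let

$$L(\xi)=\min\{D,\ 1+\min_e|e\cdot\xi|\},$$

where $e$ runs over the direction of $V_0$ and the directions of differences of distinct points of $F$. There are finitely many such directions, so $|\{L\le T\}\cap Q^*|\lesssim\lambda T$. Consequently, for $T\ge1$,

$$\int_\Omega L^{p/2-1}\,d\xi\lesssim\lambda T^{p/2}\qquad\text{if }\Omega\subset Q^*,\ |\Omega|\lesssim\lambda T.\tag{9}$$

If $d_F\ge m$, choose $u\in V_0$ minimizing $d_u$. For $v'\in V_0$,

$$2d_{v'}\ge d_{v'}+d_u\gtrsim|v'-u|L .$$

Lemma 1 gives $\mathcal A\gtrsim m\min\{d_F,L\}$. If $d_F<m$, choose instead $u\in F$ minimizing $d_u$. The same argument gives $\mathcal A\gtrsim d_F\min\{m,L\}$. In both cases,

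$$\mathcal A^{-1}\lesssim\frac1{m\,d_F}+\frac1{\min\{m,d_F\}\,L}.\tag{10}$$

For $F=\emptyset$, this says $\mathcal A\gtrsim L$. Integrating in $\tau$ and using (9) with $T=D$ gives $\mathcal J\lesssim D^{p/2}$, which proves (8).

**Case 3: a segment and a finite set.** Now $p=3/4$, and

$$\mathcal J=\frac1\lambda\int_{Q^*\times\mathbb R}m_v^{3/2}\,d_v^{-5/4}\,\mathcal A^{-5/8}\,d\zeta .$$

Since $m\,d_F\gtrsim D^{4/5}$, (10) gives $\mathcal A^{-5/8}\lesssim D^{-1/2}+L^{-5/8}$. Any region on which $m_v\lesssim1$ therefore contributes $O(D^{1/2})$. This covers $v\in F$, and also the region $d_F\ge D^{4/3}$ when $v\in V_0$.

For the remainder, let $v\in V_0$. Decompose according to $u\in F$ and dyadic $\rho,R$, where

$$d_F=d_u\asymp\rho\lesssim D^{4/3},\qquad m\asymp m_\rho:=D^{4/5}\rho^{-3/5},\qquad d_v\asymp R\gtrsim m_\rho .$$

On each piece, $|(v-u)\cdot\xi|\lesssim\max\{R,\rho\}$. Since $|v-u|\gtrsim1$, the variable $\xi$ lies in a set of area $O(\lambda\max\{R,\rho\})$. For fixed $\xi$, the variable $\tau$ lies in an interval of length $O(\min\{R,\rho\})$. By (9) and (10), the integral over this piece satisfies

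$$\frac1\lambda\int\mathcal A^{-5/8}\lesssim\frac{R\rho}{(m_\rho\rho)^{5/8}}+(R\rho)^{3/8}\Big(\frac{\min\{R,\rho\}}{\min\{m_\rho,\rho\}}\Big)^{5/8}\lesssim R\,\rho^{3/8}m_\rho^{-5/8}.$$

Multiplying by $m_\rho^{3/2}R^{-5/4}$ and summing over $R\gtrsim m_\rho$ gives a constant times

$$m_\rho^{5/8}\rho^{3/8}=D^{1/2}.$$

There are $O(\log D)$ values of $\rho$. Hence $\mathcal J\lesssim D^{1/2}\log D$, which proves (8) and completes the proof. □

## 4 Comparison with cylindrical shearlets

For $V=\{0\}$, Theorem 3 confirms that some Parseval frame attains the exponent $2$ sought in [7]. The cylindrical shearlet frame does not, because its elements at scale $j$ have temporal width of order $4^{-j}$.

**Theorem 5** *Let $\{\psi_\mu\}$ be the Parseval frame of cylindrical shearlets of [7]. There are $f\in\mathcal C^2(Z,\{0\})$ and $c>0$ such that, for every set $I$ of $N\ge1$ indices,*

$$\Big\|f-\sum_{\mu\in I}\langle f,\psi_\mu\rangle\psi_\mu\Big\|_2^2\ge cN^{-2/3}.$$

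*Proof.* Let $f$ be a small multiple of $\chi_B(x)g(t)$, where $B$ is a small disc inside the unit square and $g\ne0$ is smooth and supported in $[-1,1]$. The asymptotics of the Bessel function give

$$|\hat\chi_B(\xi)|\lesssim|\xi|^{-3/2},\qquad\int_{|\xi|>R}|\hat\chi_B|^2\gtrsim R^{-1}\quad(R\ge1).$$

At scale $j$, the function $\hat\psi_\mu$ is $O(2^{-5j/2})$. On its support, $|\xi|\le4^j$ and $\xi$ lies in a double sector of aperture $O(2^{-j})$. Thus

$$|\langle f,\psi_\mu\rangle|\lesssim2^{-5j/2}\|\hat g\|_1\,2^{-j}\int_0^{4^j}\rho^{-1/2}\,d\rho\lesssim2^{-5j/2}.$$

Let $P$ be the Fourier projection onto $|\xi|>4^j$. It annihilates all elements of scale at most $j$. Writing $f_I$ for the sum in the statement, we have

$$\|Pf\|_2^2\gtrsim4^{-j},\qquad\|Pf_I\|_2^2\lesssim N2^{-5j}.$$

Choose the least $j$ with $2^{3j}\ge CN$, where $C$ is large. Then $\|f-f_I\|_2\ge\frac12\|Pf\|_2\gtrsim N^{-1/3}$. □

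This contradicts Theorems 2 and 3 of [7], and Theorems 3 and 4 of the May 2024 version of [2], whose class contains the same function. In Lemma 3 of [7], the differential operator contains $2^{4j}\partial_{\xi_3}^2$. When this derivative falls on $\hat g$, nothing compensates for the factor $2^{4j}$.

## A Optimal approximation rates

We show that $r(V)\le2$ for every $V$, without a constraint on search depth. The argument is a frame version of Donoho's hypercube method [5, 6].

**Theorem 6** *If a frame is $p$-sparse on $\mathcal C^2(Z,V)$, with $0<p\le1$, then $p\ge2/3$.*

*Proof.* Fix $v\in V$, and use the fragments of Sec. 3.3 with $\alpha=b=0$, $M=1$ and a fixed $g$. The proof of Lemma 2 applies unchanged. There are $\asymp1/\delta$ fragments, with disjoint supports and a common norm independent of $\delta$. The frame inequalities give $X_{v,0}(\psi_\mu)\lesssim1$ and

$$\delta^{-1}\lesssim\sum_\mu X_{v,0}(\psi_\mu)^2\lesssim\sum_\mu X_{v,0}(\psi_\mu)^p\lesssim\delta^{-3p/2}.$$

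Letting $\delta\to0$ proves the claim. □

## References

1. L. Borup and M. Nielsen. Frame decomposition of decomposition spaces. *J. Fourier Anal. Appl.*, 13:39–70, 2007.
2. T. A. Bubba, T. Heikkilä, D. Labate, and L. Ratti. Regularization with optimal space-time priors. arXiv:2405.06337, May 2024.
3. E. J. Candès. Ridgelets and the representation of mutilated Sobolev functions. *SIAM J. Math. Anal.*, 33:347–368, 2001.
4. E. J. Candès and D. L. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.*, 57:219–266, 2004.
5. D. L. Donoho. Sparse components of images and optimal atomic decompositions. *Constr. Approx.*, 17:353–382, 2001.
6. D. L. Donoho. Unconditional bases are optimal bases for data compression and for statistical estimation. *Appl. Comput. Harmon. Anal.*, 1:100–115, 1993.
7. G. R. Easley, K. Guo, D. Labate, and B. R. Pahari. Optimally sparse representations of cartoon-like cylindrical data. *J. Geom. Anal.*, 31:8926–8946, 2021.
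8. M. Elad and A. M. Bruckstein. A generalized uncertainty principle and sparse representation in pairs of bases. *IEEE Trans. Inform. Theory*, 48:2558–2567, 2002.
9. D. Elbrächter and P. Petersen. Compositional approximation can strictly outperform superpositional approximation. arXiv:2606.08727, 2026.
10. P. T. Gressman. On frames of smooth, compactly-supported wave packets adapted to tilings of frequency space. arXiv:2208.02937, 2022.
11. K. Guo and D. Labate. Optimally sparse multidimensional representation using shearlets. *SIAM J. Math. Anal.*, 39:298–318, 2007.
12. K. Guo and D. Labate. Optimally sparse representations of 3D data with $C^2$ surface singularities using Parseval frames of shearlets. *SIAM J. Math. Anal.*, 44:851–886, 2012.
13. L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd edition, 1990.
14. T. Orponen, P. Shmerkin, and H. Wang. Kaufman and Falconer estimates for radial projections and a continuum version of Beck's theorem. *Geom. Funct. Anal.*, 34:164–201, 2024.
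15. M. Rams and K. Simon. The dimension of projections of fractal percolations. *J. Stat. Phys.*, 154:633–655, 2014.
16. S. Vagharshakyan, R. Bregovic, and A. Gotchev. Light field reconstruction using shearlet transform. *IEEE Trans. Pattern Anal. Mach. Intell.*, 40:133–147, 2018.
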